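# A Sharp Radius Threshold for Efficient Defense in Network Security Games with Contagion

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender with a fixed budget protects nodes against an attack that spreads $k$ hops. The optimal worst-case loss $W_k$ is hard to approximate, and existing constant-factor guarantees either enlarge the budget or concern a surrogate. We keep the budget and the original loss, and instead let the optimal defender face an attack that spreads farther. In undirected networks there is a sharp threshold at twice the radius. No polynomial-time algorithm has $k$-hop loss within a constant factor of $W_{2k-1}$ unless $P=NP$. In contrast, a greedy sweep has loss at most $W_{2k}$ when all positive node values are equal, and at most $2W_{2k}$ in general. A larger constant radius removes the factor two: for arbitrary values and defending requirements, loss at most $W_{58k}$ is attainable in pseudopolynomial time, and loss at most $(1+\varepsilon)W_{58k}$ in fully polynomial time. For unknown values, this gives a polynomial-time learner with $\widetilde O(\sqrt T)$ regret in the original loss against $W_{58k}$.

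## 1 Introduction

In a network security game with contagion, an attack on one node damages every undefended node within $k$ hops. The defender chooses which nodes to protect under a budget and wants the largest possible damage to be small (Bai et al., 2021). This problem is NP-hard, so efficient methods must relax something.

Anonymous (2027) relaxes the objective. Their algorithm, Patching-GSA, fixes a loss threshold $W$ and approximately maximizes a submodular surrogate that measures progress toward it. A search over $W$ then returns a defense with a verified loss. As they point out, the certificate is one-sided: a successful query shows that $W$ is attainable, while a failed query gives no lower bound.

We ask what a failed query could be made to prove. It cannot always prove that $W$ is unattainable against $k$-hop attacks, unless $P=NP$. It might, however, prove that $W$ is unattainable against attacks that spread farther. Writing $W_K$ for the optimal loss at radius $K$, the question is:

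> *For which $K$ can an efficient defender facing $k$-hop contagion do as well as an optimal defender facing $K$-hop contagion, with the same budget?*

It is not evident that any constant multiple of $k$ suffices. No budget may be overspent, and with unequal values even a single attack region is a knapsack problem.

### 1.1 Our Results

Table 1 gives the ratio between the $k$-hop loss achievable in polynomial time and $W_K$. All algorithms are deterministic and respect the original budget.

**Table 1:** Ratios on undirected graphs with arbitrary defending requirements.

| Benchmark radius | Equal positive values | Arbitrary values |
|---|---|---|
| $k\le K\le 2k-1$ | no constant, unless $P=NP$ | no constant, unless $P=NP$ |
| $K\ge 2k$ | $1$ | at most $2$ |
| $K\ge 58k$ | $1$ | $1+\varepsilon$ for every $\varepsilon>0$ |

**A threshold at twice the radius.** A greedy sweep exceeds $W_{2k}$ by less than the value of one node (Theorem 3.2). One hop earlier, no constant factor is possible (Theorem 3.3). If each target has its own radius, the threshold moves from a factor of two to exactly three. On directed graphs, no radius suffices.

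**Exactness for arbitrary values.** Our main algorithm repairs a cautious sweep with exact local knapsack solutions at two scales. Its loss is at most $W_{58k}$, and it runs in polynomial time for polynomially bounded integer values. For larger values it gives a fully polynomial approximation scheme (Theorem 4.1). The constant $58$ does not depend on $\varepsilon$, the values, or the graph.

**Online results.** With unknown values, a polynomial-time learner has expected total loss at most $TW_{58k}+\widetilde O(\sqrt{n\Delta T})$, where $n$ is the number of nodes and $\Delta$ is the largest size of an attack region (Theorem 5.1).

### 1.2 Related Work

Bai et al. (2021) give a bi-criteria algorithm for contagious attacks that multiplies the loss by $1/(1-\epsilon)$ and the budget by $1/\epsilon$. Anonymous (2027) keeps the budget and obtains ratio $1-1/e$ for a surrogate, which gives no multiplicative bound on the loss. With unit requirements, the problem is a case of min-max selection. That problem has an $O(\log n/\log\log n)$ approximation for $n$ scenarios (Doerr, 2013) and no constant approximation unless $P=NP$ (Kasperski et al., 2013). These results compare against $W_k$, so our guarantees are incomparable with theirs. To our knowledge, the benchmark $W_K$ has not been studied for this game.

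Relaxing a radius is a classical idea in bottleneck optimization (Hochbaum & Shmoys, 1986). The closest result is the tight factor two for max-min dispersion (Ravi et al., 1994). It corresponds to unit values, unit requirements and $W=1$, where each ball may contain one selected point. Theorem 3.2 extends this to every capacity, and Theorem 4.1 handles a knapsack constraint in every ball. Amano & Nakano (2020) generalize dispersion differently, by summing distances to nearest neighbors. Ene et al. (2011) pack points into capacitated geometric regions and approximate the packed weight. Here any such approximation would overspend the budget.

We also use standard tools: knapsack rounding in the manner of Ibarra & Kim (1975), the Ramsey argument of Chekuri & Khanna (2004) for hardness, and optimistic maximin play as in Ito et al. (2026).

## 2 Problem formulation

Let $G=(V,E)$ be undirected with $n=|V|$, and let $N_r(u)$ be the set of nodes within $r$ hops of $u$. Fix $k\ge1$. The sets $N_k(u)$ are the *attack regions*. Node $v$ has an integer value $\alpha_v\ge0$ and an integer requirement $\theta_v>0$. We write $\alpha(A)$ and $\theta(A)$ for sums over $A$, and $\alpha_{\max}=\max_v\alpha_v$.

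A defended set $S$ is feasible if $\theta(S)\le R$, where $R\ge 0$ is the budget. Define

$$L_r(S)=\max_{u\in V}\alpha\big(N_r(u)\setminus S\big),\qquad W_r=\min_{\theta(S)\le R}L_r(S).$$

The optimum $W_r$ is nondecreasing in $r$ and in the values.

**Exposed sets.** We work with the exposed set $X=V\setminus S$ and its load

$$\lambda_r(X)=\max_{u\in V}\alpha\big(X\cap N_r(u)\big)=L_r(S).$$

Feasibility means $\theta(X)\ge\theta(V)-R$. We say that $X$ is *$(K,W)$-dominant* if $\theta(X)\ge\theta(X^\star)$ for every $X^\star$ with $\lambda_K(X^\star)\le W$.

**Lemma 2.1 (Two-sided threshold search).** *Suppose a routine returns, for each integer $W\ge1$, a $(K,W)$-dominant set $X_W$ with $\lambda_k(X_W)\le\phi(W)$, where $\phi$ is nondecreasing. If $W_K\ge1$, then $O(\log(2\alpha(V)))$ calls give a feasible $S$ with $L_k(S)\le\phi(W_K)$.*

*Proof.* A query succeeds if $V\setminus X_W$ is feasible. By dominance, failure proves $W<W_K$. Start with $\ell=0<W_K$ and $U=\alpha(V)$, at which the query succeeds. Bisect over the integers, raising $\ell$ after a failure and lowering $U$ after a success. At termination $U=\ell+1\le W_K$, and we return $V\setminus X_U$. □

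If $W_K=0$, defending all nodes of positive value is feasible and has zero loss. All our algorithms test this first.

**Surrogate queries are not dominant.** Take a star with eight leaves, unit values, $k=W=1$ and $R=8$. Each leaf has requirement one and the center has requirement two. After any seed of at most three leaves, the surrogate gain per unit cost in Patching-GSA exceeds $5/2$ for the center and equals $9/8$ for a leaf. Every run therefore defends the center, leaves at least two leaves exposed, and fails. Yet defending all leaves gives loss one at every radius. A different query routine is needed.

## 3 The threshold at twice the radius

### 3.1 The sweep and local domination

**Algorithm 1** Sweep$(\tau)$

**Require:** Threshold $\tau>0$

1. $F\leftarrow\varnothing$
2. **for** each $v$ with $\alpha_v\le\tau$, in nondecreasing order of $\alpha_v/\theta_v$: add $v$ to $F$ if every attack region $Q\ni v$ has $\alpha(F\cap Q)<\tau$
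3. **return** $F$

Nodes of value zero come first and are all accepted. The last node added to a region found it loaded below $\tau$, so

$$\lambda_k(F)<\tau+\min\{\tau,\alpha_{\max}\}.\tag{1}$$

Let $\Gamma(x)$ be the union of the attack regions containing $x$, and let $\Gamma(Z)=\bigcup_{x\in Z}\Gamma(x)$. By the triangle inequality, $\Gamma(x)\subseteq N_{2k}(x)$. The next lemma shows that $F$ is at least as good as any competitor, away from the places where that competitor is concentrated.

**Lemma 3.1 (Local domination).** *Let $F=\mathrm{Sweep}(\tau)$ and $X^\star\subseteq V$. Suppose $Z$ contains every node $x$ with $\alpha(X^\star\cap\Gamma(x))>\tau$. Then*

$$\theta\big((X^\star\setminus F)\setminus\Gamma(Z)\big)\le\theta\big((F\setminus X^\star)\setminus Z\big).$$

*Proof.* Let $D=(X^\star\setminus F)\setminus\Gamma(Z)$ and take $v\in D$. Since $v\notin Z$, we have $\alpha_v\le\tau$. Thus $v$ was scanned and rejected, and $\alpha_v>0$. Choose a region that caused the rejection, and let $F_v$ be the nodes of $F$ in that region at that time. Then $\alpha(F_v)\ge\tau$. Also $F_v\cap Z=\varnothing$, because $v\notin\Gamma(Z)$.

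Put $c_v=\alpha(F_v\cap X^\star)$ and $s_v=\alpha(F_v\setminus X^\star)$. Since $v\notin Z$, we have $c_v+\alpha_v\le\tau$, and hence

$$s_v\ge\tau-c_v>0.$$

Every $x\in F_v$ was scanned before $v$, so $\alpha_x\theta_v\le\theta_x\alpha_v$. Therefore

$$\theta_v=\sum_{x\in F_v\setminus X^\star}\frac{\alpha_x\theta_v}{s_v}\le\sum_{x\in F_v\setminus X^\star}\theta_x\,\frac{\alpha_v}{s_v}.\tag{2}$$

Fix $x\in(F\setminus X^\star)\setminus Z$ and let $D_x=\{v\in D:x\in F_v\}$. For each $v\in D_x$, the sets $D_x$ and $F_v\cap X^\star$ are disjoint subsets of $X^\star\cap\Gamma(x)$. Since $x\notin Z$,

$$\alpha(D_x)\le\tau-c_v\le s_v.$$

It follows that $\sum_{v\in D_x}\alpha_v/s_v\le1$. When (2) is summed over $D$, each $\theta_x$ therefore has coefficient at most one. □

The delicate nodes are those in both $F$ and $X^\star$, which block $v$ but cannot pay for it. They lie in $\Gamma(x)$ for every node $x$ that does pay, so they reduce the demand on $x$ by the same amount.

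### 3.2 Approximation and hardness

**Theorem 3.2 (Twice the radius).** *If $W_{2k}\ge 1$, a feasible $S$ with*

$$L_k(S)\le W_{2k}+\min\{W_{2k},\alpha_{\max}\}-1$$

*can be computed in polynomial time. In particular, $L_k(S)\le2W_{2k}$ is always attainable, and $L_k(S)\le W_{2k}$ is attainable when all positive values are equal.*

*Proof.* If $\lambda_{2k}(X^\star)\le W$, Lemma 3.1 applies with $\tau=W$ and $Z=\varnothing$ and gives $\theta(X^\star)\le\theta(F)$. Hence $\mathrm{Sweep}(W)$ is $(2k,W)$-dominant. By (1) and integrality, its load is at most $W+\min\{W,\alpha_{\max}\}-1$. Apply Lemma 2.1. Equal positive values can be rescaled to one. □

**Target-dependent radii.** Suppose target $u$ has its own radius $k_u\ge0$. Lemma 3.1 holds unchanged. If $u$ has the largest radius among the targets whose regions contain $x$, then $\Gamma(x)\subseteq N_{3k_u}(u)$. Theorem 3.2 therefore holds against the optimum with all radii tripled.

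Neither multiplier can be reduced.

**Theorem 3.3 (Sharpness).** *Fix $k\ge1$ and $\gamma\ge1$. Unless $P=NP$, no polynomial-time algorithm always returns a feasible defense whose loss is at most $\gamma$ times the benchmark in any of these settings:*

1. *undirected graphs, with benchmark $W_{2k-1}$;*
2. *target-dependent radii, with all benchmark radii multiplied by a fixed $c<3$;*
3. *directed graphs, with benchmark $W_K$ for any $K$.*

*This holds even with unit requirements and values in $\{0,1\}$.*

Appendix A gives the proof. It realizes a hard set system in a graph whose attack regions gain no new combinations of valuable nodes below the stated radius.

## 4 Exactness for arbitrary values

**Theorem 4.1 (Exact defense at a constant radius).** *For arbitrary values and requirements, a feasible $S$ with*

$$L_k(S)\le W_{58k}$$

*can be computed in time polynomial in the input length and $\alpha_{\max}$. For every $\varepsilon\in(0,1]$, a feasible $S$ with $L_k(S)\le(1+\varepsilon)W_{58k}$ can be computed in time polynomial in the input length and $1/\varepsilon$.*

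The dependence on $\alpha_{\max}$ or $\varepsilon$ is necessary unless $P=NP$. On a complete graph, all positive radii coincide and the problem is Knapsack.

The algorithm first sweeps at one third of the threshold. By Lemma 3.1, a competitor can gain on this sweep only where it concentrates more than a third of its allowance. Such places occur alone or in pairs, with long distances between groups. We handle single places with small patches and pairs with large patches.

### 4.1 Patches and the allocation algorithm

Fix an integer $W\ge1$ and let $F=\mathrm{Sweep}(W/3)$. By (1), $\lambda_k(F)<2W/3$. In this section $d(y,z)$ is the hop distance divided by $k$, and $B_a(z)=N_{ak}(z)$. Any two nodes of an attack region satisfy $d\le2$.

A *patch* is a pair $p=(z,a)$ with $z\in V$ and either $a=2$ (*small*) or $a=16$ (*large*). Its *core*, *zone* and *support* are

$$C_p=B_a(z),\qquad Z_p=B_{a+2}(z),\qquad U_p=B_{a+4}(z).$$

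Applying a patch removes the nodes of $F$ in its zone and exposes a new set in its support. A *filling* of $p$ is a set $Y\subseteq U_p\setminus(F\setminus Z_p)$ with

$$\alpha(Y)\le W,\qquad \alpha(Y\setminus C_p)\le W/3.\tag{3}$$

Let $Y_p$ be a filling that maximizes $\theta(Y)$, and define the gain

$$g(p)=\theta(Y_p)-\theta(F\cap Z_p).$$

The knapsack dynamic program indexed by total value finds $Y_p$ in $O(nW)$ operations. It processes the nodes outside the core, discards states above $W/3$, and then processes the core.

Patches $(z,a)$ and $(z',a')$ *conflict* if $d(z,z')\le a+a'+10$. The conflict distances are thus $14$, $28$ and $42$, and each patch conflicts with itself. A family is *compatible* if no two distinct members conflict. For a family $\mathcal P$, write $g(\mathcal P)=\sum_{p\in\mathcal P}g(p)$ and

$$X(\mathcal P)=\Big(F\setminus\bigcup_{p\in\mathcal P}Z_p\Big)\cup\bigcup_{p\in\mathcal P}Y_p.$$

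**Lemma 4.2 (Gluing).** *If $\mathcal P$ is compatible, then $\lambda_k(X(\mathcal P))\le W$ and $\theta(X(\mathcal P))=\theta(F)+g(\mathcal P)$.*

*Proof.* Distinct supports are at distance greater than two. They are therefore disjoint, which gives the identity, and an attack region $Q$ meets at most one of them.

If $Q$ meets no support, its load is below $2W/3$. If $Q$ meets a core $C_p$, then $Q\subseteq Z_p$, so its load is at most $\alpha(Y_p)\le W$. If $Q$ meets $U_p$ but not $C_p$, its load is below $2W/3+W/3$ by (3). □

Given a score $h$ on a set of patches, *greedy selection* scans those of positive score in nonincreasing order. It keeps each patch that conflicts with none already kept. Consequently:

> **(G)** Every candidate $p$ with $h(p)>0$ conflicts with a kept patch $q$ satisfying $h(q)\ge h(p)$.

**Algorithm 2** TwoScale$(W)$

**Require:** Integer threshold $W\ge1$

1. $F\leftarrow\mathrm{Sweep}(W/3)$; compute $Y_p$ and $g(p)$ for all $2n$ patches
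2. $\mathcal S\leftarrow$ greedy selection among small patches with score $g$
3. For each patch $p$, let $\mathcal S[p]$ be the members of $\mathcal S$ that conflict with $p$
4. $\mathcal L\leftarrow$ greedy selection among large patches with score $g'(p)=g(p)-g(\mathcal S[p])$
5. $\mathcal P\leftarrow\mathcal L\cup\big(\mathcal S\setminus\bigcup_{p\in\mathcal L}\mathcal S[p]\big)$
6. **return** $X(\mathcal P)$

### 4.2 Analysis

**Lemma 4.3 (Structure of a competitor).** *If $\lambda_{58k}(X^\star)\le W$, there are families $\mathcal S^\star$ of small patches and $\mathcal L^\star$ of large patches such that:*

*(a) every small patch conflicts with at most one member of $\mathcal S^\star\cup\mathcal L^\star$;*

*(b) every large patch conflicts with at most one member of $\mathcal L^\star$;*

*(c) $\theta(F)+g(\mathcal S^\star)+g(\mathcal L^\star)\ge\theta(X^\star)$.*

*Proof.* Call $\mu(A)=\alpha(X^\star\cap A)$ the mass of $A$. Every ball $B_{58}(y)$ has mass at most $W$. A small patch is *heavy* if its core has mass greater than $W/3$. A large patch is *heavy* if its core has mass greater than $2W/3$.

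Let $\mathcal L^\star$ be a maximal family of heavy large patches with pairwise disjoint cores. Then let $\mathcal S^\star$ be a maximal family of heavy small patches such that all cores in $\mathcal P^\star=\mathcal S^\star\cup\mathcal L^\star$ are pairwise disjoint. We first show that

$$(z,2)\in\mathcal S^\star\ \text{ and }\ d(y,z)\le14\quad\Longrightarrow\quad\mu(B_{16}(y))\le2W/3.\tag{4}$$

Otherwise $(y,16)$ is heavy. By maximality, its core meets the core of some $(y',16)\in\mathcal L^\star$, so $d(y',z)\le46$. The disjoint cores $B_2(z)$ and $B_{16}(y')$ then lie in $B_{48}(y')$ and have total mass greater than $W$, a contradiction.

*Part (a).* Suppose $(y,2)$ conflicts with two members of $\mathcal P^\star$. Their cores lie in $B_{44}(y)$. If either member is large, their total mass exceeds $W$, which is impossible. If both are small, their centers are within distance $14$ of $y$ and their cores lie in $B_{16}(y)$. That ball then has mass greater than $2W/3$, contradicting (4).

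*Part (b).* If $(y,16)$ conflicts with two members of $\mathcal L^\star$, their cores lie in $B_{58}(y)$ and have total mass greater than $4W/3$. This is impossible.

*Part (c).* Each patch conflicts with itself, so (a) and (b) imply that $\mathcal P^\star$ is compatible. For $p\in\mathcal P^\star$, put

$$Y_p^\star=(X^\star\cap U_p)\setminus(F\setminus Z_p).$$

This is a filling. If $p$ is large, then $\mu(U_p)\le W$ and $\mu(C_p)>2W/3$. If $p=(z,2)$ is small, then $\mu(U_p)\le2W/3$ by (4) with $y=z$, and $\mu(C_p)>W/3$. In both cases (3) holds.

Let $Z$ and $U$ be the unions of the zones and of the supports of $\mathcal P^\star$. Since the supports are disjoint,

$$X':=(F\setminus Z)\cup(X^\star\cap U)$$

is the disjoint union of $F\setminus Z$ and the sets $Y_p^\star$. Optimality of each $Y_p$ gives

$$\theta(X')\le\theta(F)+g(\mathcal P^\star).\tag{5}$$

Now suppose $\mu(\Gamma(x))>W/3$. Then $(x,2)$ is heavy. By maximality, $B_2(x)$ meets the core of a member of $\mathcal P^\star$, so $x\in Z$. Lemma 3.1 therefore applies to $Z$ with $\tau=W/3$. Because $\Gamma(Z)\subseteq U$,

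$$\theta(X^\star\setminus X')=\theta\big((X^\star\setminus F)\setminus U\big)\le\theta\big((F\setminus X^\star)\setminus Z\big)=\theta(X'\setminus X^\star).$$

Hence $\theta(X^\star)\le\theta(X')$, and (5) proves (c). □

*Proof of Theorem 4.1.* The family $\mathcal P$ in Algorithm 2 is compatible, so the output has $k$-hop load at most $W$ by Lemma 4.2. We show that it is $(58k,W)$-dominant.

Fix $X^\star$ with $\lambda_{58k}(X^\star)\le W$, and take the families from Lemma 4.3. All members of $\mathcal S$ have positive gain. Each member deleted in step 5 is subtracted in the score of at least one member of $\mathcal L$, so

$$g(\mathcal P)\ge g(\mathcal S)+g'(\mathcal L).\tag{6}$$

By (a), the families $\mathcal S[p]$ for $p\in\mathcal S^\star\cup\mathcal L^\star$ are disjoint. By (G), $g(\mathcal S[p])\ge g(p)$ for every small patch $p$. Therefore

$$g(\mathcal S)\ge g(\mathcal S^\star)+\sum_{p\in\mathcal L^\star}g(\mathcal S[p]).\tag{7}$$

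Use (G) to assign each $p\in\mathcal L^\star$ with $g'(p)>0$ to a conflicting member of $\mathcal L$ with at least the same score. By (b), this assignment is injective. Thus

$$g'(\mathcal L)\ge g'(\mathcal L^\star)=g(\mathcal L^\star)-\sum_{p\in\mathcal L^\star}g(\mathcal S[p]).\tag{8}$$

Combining (6)–(8) gives $g(\mathcal P)\ge g(\mathcal S^\star)+g(\mathcal L^\star)$. Lemma 4.2 and (c) now give $\theta(X(\mathcal P))\ge\theta(X^\star)$.

After distances are computed, a query takes $O(n^2W)$ arithmetic operations. Every queried threshold satisfies $W\le n\alpha_{\max}$, so Lemma 2.1 proves the first claim.

For the second claim, answer a query $W$ by setting $\eta=\varepsilon W/n$ and running Algorithm 2 with values $\lfloor\alpha_v/\eta\rfloor$ and threshold $W'=\lfloor n/\varepsilon\rfloor$. Any set of original $58k$-hop load at most $W$ has rounded load at most $W'$. The output is therefore $(58k,W)$-dominant. Its original $k$-hop load is at most $\eta(W'+n)\le(1+\varepsilon)W$, and the query takes $O(n^3/\varepsilon)$ operations. Apply Lemma 2.1 again. □

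## 5 Learning with a larger benchmark radius

We use the online model of Anonymous (2027), scaled so that values lie in $[0,1]$. The value vectors $\boldsymbol\alpha^t$ are i.i.d. with unknown mean $\boldsymbol\alpha$, and $W_K$ is evaluated at this mean. In round $t$, the defender deploys $S_t$. The attacker sees $S_t$ and chooses $u_t$ before $\boldsymbol\alpha^t$ is drawn. The defender loses $\alpha^t(N_k(u_t)\setminus S_t)$ and observes the values in $N_k(u_t)$. We need no other observations.

Let $\beta=\ln(2nT^3)$ and $\Delta=\max_u|N_k(u)|$. Suppose $v$ has been in the attacked region $M$ times before round $t$, with empirical mean $\widehat\alpha_v$. Define $a_v(t)$ by rounding

$$\big(\widehat\alpha_v-\sqrt{\beta/(2M)}\big)_+$$

down to a multiple of $1/(nT)$, with $a_v(t)=0$ if $M=0$. The learner computes $S_t$ by applying the exact algorithm of Theorem 4.1 to the integer values $nT\,a_v(t)$.

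**Theorem 5.1 (Regret in the original loss).** *The learner runs in time polynomial in the input length and $T$. Against every attacker,*

$$\mathbb E\sum_{t=1}^T\alpha^t\big(N_k(u_t)\setminus S_t\big)\le TW_{58k}+(1+2\sqrt{2\beta})\sqrt{n\Delta T}+1+\frac nT.$$

*Using Theorem 3.2 instead gives the same bound with $2W_{2k}$ in place of $W_{58k}$.*

*Proof.* Both actions precede the current draw. We may therefore replace $\boldsymbol\alpha^t$ by $\boldsymbol\alpha$ in the expected loss, and treat the observations of each node as a prefix of an i.i.d. sequence. By Hoeffding's inequality and a union bound, $|\widehat\alpha_v-\alpha_v|\le\sqrt{\beta/(2M)}$ for all nodes and counts, except with probability $2nTe^{-\beta}=T^{-2}$. That exception contributes at most $n/T$.

Otherwise $\mathbf a(t)\le\boldsymbol\alpha$ in every round. The benchmark is monotone in the values, so

$$\alpha\big(N_k(u_t)\setminus S_t\big)\le W_{58k}+\sum_{v\in N_k(u_t)}\big(\alpha_v-a_v(t)\big).$$

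Rounding contributes at most one over the whole horizon. Apart from rounding, a node that lies in the attacked region $m_v\ge1$ times contributes at most

$$1+\sqrt{2\beta}\sum_{j=1}^{m_v-1}j^{-1/2}\le(1+2\sqrt{2\beta})\sqrt{m_v}.$$

Since $\sum_vm_v\le\Delta T$, Cauchy–Schwarz gives the bound. The argument for Theorem 3.2 is identical. □

**The threshold persists online.** Suppose a polynomial-time learner had expected total loss at most $\gamma TW_{2k-1}+\mathrm{poly}(n)T^{1-c}$ for constants $\gamma$ and $c>0$. Run it on deterministic $\{0,1\}$ values with $W_{2k-1}\ge1$, against a best-responding attacker. Choose a polynomial $T$ for which the additive term is at most $T$. By Markov's inequality, with probability at least $1/2$ some deployed set has loss at most $2(\gamma+1)W_{2k-1}$. The reduction in Appendix A then gives $NP\subseteq BPP$.

## 6 Conclusion

For equal positive values, an efficient threshold query can either meet its loss target at radius $k$ or prove that the target is unattainable at radius $2k$. Radius $2k-1$ is not enough, even if the loss may grow by any constant factor. For arbitrary values, the same exact alternative holds at radius $58k$ in pseudopolynomial time.

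These guarantees are most informative when the optimal loss grows slowly with the radius. On networks of small diameter, $W_{2k}$ can be much larger than $W_k$. We have not optimized the constant $58$, and we do not know whether arbitrary values admit an approximation scheme already at radius $2k$.

## A Proof of Theorem 3.3

We use the theorem of Zuckerman (2007): for every fixed $\delta>0$, it is NP-hard to approximate the maximum independent set of an $N$-vertex graph within $N^{1-\delta}$. The Ramsey step is the known route to hardness for such packing problems (Chekuri & Khanna, 2004). What we add is a graph on which the gap survives a larger benchmark radius. We may assume that $\gamma$ is an integer.

### A.1 Construction

Let $H$ have $N$ vertices and independence number $p$. The reduction tries every possible value of $p$ and keeps the largest independent set found.

1. Include each vertex of $H$ as a node of value one. Do not include the edges of $H$.
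2. For each nonempty clique $Q$ of $H$ with $|Q|\le\gamma+1$, add a hub $h_Q$.
3. Join $h_Q$ to each $v\in Q$ by a separate path of length $k$.
4. Give all added nodes value zero and all nodes requirement one. Set $R=N-p$.

The size is polynomial for fixed $k$ and $\gamma$. In each of the three settings, the valuable nodes of any benchmark region lie in a single clique of $H$:

- **Common radius.** Every node $y$ lies on the path from some $h_Q$ to some $v\in Q$. A walk from $y$ to $w\in V(H)\setminus Q$ passes through $v$ or $h_Q$. These nodes are at least $2k$ and $3k$ hops from $w$, respectively. Hence $w\notin N_{2k-1}(y)$.
- **Target-dependent radii.** Give hubs radius $k$ and all other nodes radius zero. Within fewer than $3k$ hops, $h_Q$ reaches no valuable node outside $Q$.
- **Directed graphs.** Orient each path away from its hub. A node on a path from $h_Q$ reaches no valuable node outside $Q$, at any radius.

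Defending all vertices of $H$ outside a maximum independent set is feasible. It leaves at most one exposed valuable node in every benchmark region, so the benchmark is at most one.

### A.2 Recovering an independent set

The assumed algorithm returns $S$ with $|S|\le N-p$ and loss at most $\gamma$. The attack region of $h_Q$ contains $Q$. Thus $V(H)\setminus S$ has at least $p$ vertices and contains no clique of size $\gamma+1$.

In any graph with at least $s^j$ vertices and no clique of size $j+1$, an independent set of size $s$ can be found in polynomial time. For $j=1$, the graph has no edges. For $j>1$, if some vertex has at least $s^{j-1}$ neighbors, recurse on its neighborhood, which has no clique of size $j$. Otherwise, repeatedly choose a vertex and delete it with its neighbors. Each step deletes at most $s^{j-1}$ vertices, so at least $s$ vertices are chosen.

Taking $j=\gamma$ and $s=\lfloor p^{1/\gamma}\rfloor$ gives approximation ratio at most $2N^{1-1/\gamma}$ for maximum independent set. By Zuckerman's theorem, this implies $P=NP$. □
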